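# CONVEX VECTOR PROGRAMMING ON AN ORDER UNIT SPACE: KUHN–TUCKER'S THEOREM WITH A TRADE-OFF TERM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies convex programs, under Slater's condition and an openness condition, whose objective space has a closed normal cone with an interior point but need not be order complete. We first attach a constant to such a space and estimate it. Then we show that it is the optimal coefficient of a trade-off term with which Kuhn–Tucker's inequality holds for all these programs. The coefficient is 0 in the order complete case and $(n-1)/2$ for Hermitian matrices of order $n$. In dimension $N$ the coefficient $N^{3/4}-1$ suffices, and some polyhedral cones need $N^{2/3}$ up to logarithmic factors. With $m$ scalar constraints the coefficient $m$ suffices in every such space, and this is best possible.

## § 1. Introduction

Wang Susheng [1] proved Kuhn–Tucker's theorem, with continuous operator multipliers, for the problem $f(x)\to\min$, $g(x)\le 0$, $h(x)=0$. There $f$ takes values in an order complete space $Y_0$ whose cone is closed, normal and has an interior point $e$. Zowe [2], Borwein [3], and Kusraev and Kutateladze [4] give such theorems under other constraint qualifications, also for order complete spaces. This restriction excludes the positive semidefinite cone and every other cone which does not give a lattice. It cannot simply be deleted, since the exact theorem is equivalent to order completeness (see Nehse [5]).

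This paper asks how much of the theorem survives without order completeness. Put $\xi(y)=\min\{t\mid y\le te\}$. For a solution $\hat x$ we look for continuous linear maps $T\ge0$ and $M$ such that $Tg(\hat x)=0$ and
$$f(x)+Tg(x)+Mh(x)\ \ge\ f(\hat x)-\rho\,\xi\big(f(x)-f(\hat x)\big)\,e .$$
The conclusion of [1] is the case $\rho=0$. Under Condition $H$ of § 5, which consists of Slater's condition and an openness condition, we characterize the numbers $\rho$ that serve for all programs with values in a given $Y_0$. We also obtain the following values.

1) If $\dim Y_0=N$, then $\rho=N^{3/4}-1$ serves for every cone and any number of constraints. Some polyhedral cones need $1+\rho\ge c_0N^{2/3}(\ln N)^{-15}$. Thus the order $\sqrt N$, which the Kadec–Snobar theorem [6] would suggest, is false here. The exact exponent is not determined.

2) For Hermitian matrices of order $n$ the least value is $(n-1)/2$. For cones with a polyhedral or semidefinite lift we give bounds in terms of its size, sharp up to constant factors.

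3) With $m$ scalar constraints, $\rho=m$ serves in every $Y_0$, and no smaller number does.

4) If $\xi$ is to be replaced by a suitably chosen positive linear functional $\varphi$ with $\varphi(e)=1$, the best value for all spaces of dimension $N\ge2$ is $N-2$.

We know of no earlier multiplier theorem with such bounds. The number $\rho$ is a trade-off bound in the sense of Geoffrion [7].

Several tools come from other subjects. The elementary operators of § 2 are the entanglement breaking maps of [8, 9]. Their duality with positive maps is standard, as are the two particular operators in Proposition 2. Theorem 1 uses Grothendieck's argument for the eigenvalues of nuclear operators and the cone factorizations of [10]. The sliding blocks in Lemma 3 are borrowed from the fooling set construction of Shigeta and Amano [11]. We need in addition that the matrix be sparse and, after averaging, have a bounded square.

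## § 2. Definitions and Symbols

All vector spaces are real, orders are antisymmetric, and locally convex spaces are Hausdorff. As in [1], the positive cone of an ordered topological vector space is closed. A map $f$ is convex if its domain $D(f)$ is convex and $f(\lambda x+(1-\lambda)x')\le\lambda f(x)+(1-\lambda)f(x')$ for $0<\lambda<1$.

Throughout, $Y_0\ne\{0\}$ is an ordered topological vector space whose cone $C$ is normal, and $e$ is a fixed interior point of $C$. Its topology is then given by the norm $\|y\|=\max\{\xi(y),\xi(-y)\}$. Let $S$ be the set of *states*, that is, positive linear functionals $s$ with $s(e)=1$. We have $\xi(y)=\max_{s\in S}s(y)$, and $y\ge0$ if and only if $s(y)\ge0$ for all $s\in S$ (see [12]). Define $j:Y_0\to\ell^\infty(S)$ by $(jy)(s)=s(y)$.

**Definition 1.** *A number $\rho\ge0$ is admissible for $(Y_0,e)$ if there is a positive linear map $R:\ell^\infty(S)\to Y_0$ such that $R1=(1+\rho)e$ and $Rjy\ge y$ for all $y\ge0$. The infimum of the admissible numbers, possibly $+\infty$, is denoted by $\kappa$.*

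It is enough to have $R1\le(1+\rho)e$, because we can add the map $w\mapsto w(s_0)\big((1+\rho)e-R1\big)$ for some $s_0\in S$. Applying the positive map $Rj-I$ to $\xi(y)e-y\ge 0$, we obtain
$$Rjy\le y+\rho\,\xi(y)e,\qquad\forall y\in Y_0.\tag{1}$$

When $\dim Y_0<\infty$, an operator on $Y_0$ is *elementary* if it is a finite sum $\sum s_i(\cdot)y_i$ with $s_i\in S$ and $y_i\in C$. These operators form a convex cone $\mathcal E$.

The cone $C$ has a *polyhedral lift of size $k$* if it is a linear image of the intersection of $\mathbb R^k_+$ with a subspace. Using the positive semidefinite Hermitian matrices of order $n$ in place of $\mathbb R^k_+$, we define a *semidefinite lift of size $n$*.

On a finite abelian group, $\mathbb E$ denotes the mean value and $(u*w)(z)=\mathbb E_x\,u(x)w(z-x)$.

## § 3. Basic Theorems

The first statement is classical.

**Proposition 1.** *The number $0$ is admissible if and only if $Y_0$ is order complete.*

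*Proof* Let $Y_0$ be order complete. The sublinear map $w\mapsto(\sup w)e$ dominates $j^{-1}$ on $jY_0$. By the Hahn–Banach–Kantorovich theorem, $j^{-1}$ has a linear extension $R$ with $Rw\le(\sup w)e$, and such an $R$ is positive.

Conversely, if $0$ is admissible, then $Rj-I$ is positive and vanishes at $e$, so $Rj=I$. If $A\ne\emptyset$ is bounded above, $R(\sup jA)$ is its supremum. ∎

**Lemma 1.** *Let $\dim Y_0<\infty$. Then $\mathcal E$ is closed, and it consists of the operators $Rj$ with $R:\ell^\infty(S)\to Y_0$ positive. For $\rho\ge0$ the following are equivalent:*

a) *$\rho$ is admissible;*

b) *there is $\Phi\in\mathcal E$ such that $\Phi-I$ is positive and $\Phi e\le(1+\rho)e$;*

c) *$\operatorname{tr}B\le1+\rho$ whenever*
$$B\in\mathcal E,\qquad\psi\in S,\qquad By\le\psi(y)e\quad\forall y\in C.\tag{2}$$

*Proof* The cone $\mathcal E$ is generated by the compact set $\{s(\cdot)y\mid s\in S,\ y\in C,\ \|y\|=1\}$. Evaluation at $e$ shows that the convex hull of this set misses $0$. Hence $\mathcal E$ is closed.

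An element $\sum s_i(\cdot)y_i$ equals $Rj$ for $Rw=\sum w(s_i)y_i$. Conversely, let $R$ be positive. Divide $S$ into finitely many sets $S_i$ of small diameter and take $s_i\in S_i$. The operators $\sum s_i(\cdot)R1_{S_i}$ tend to $Rj$ as the diameters tend to $0$, so $Rj\in\mathcal E$. This also gives a) ⇔ b).

Since $\operatorname{tr}\big(A\circ s(\cdot)y\big)=s(Ay)$, the cone $\mathcal P$ of positive operators and the cone $\mathcal E$ are dual to each other under the trace.

b) ⇒ c). The operators $\Phi-I$ and $\psi(\cdot)e-B$ are positive. Hence
$$\operatorname{tr}B\le\operatorname{tr}B\Phi\le\psi(\Phi e)\le1+\rho .$$

c) ⇒ b). Suppose b) fails. Then the compact convex set $\{\Phi\in\mathcal E\mid\Phi e\le(1+\rho)e\}$ misses the closed convex set $I+\mathcal P$. Strict separation gives $B\in\mathcal E$ with $(1+\rho)\gamma(e)<\operatorname{tr}B$, where
$$\gamma(u)=\max\{\operatorname{tr}B\Phi\mid\Phi\in\mathcal E,\ \Phi e\le u\},\qquad u\in C .$$
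The function $\gamma$ is finite, nonnegative, concave and positively homogeneous. As $e$ is an interior point of $C$, there is a linear functional $\psi\ge\gamma$ on $C$ with $\psi(e)=\gamma(e)$.

Taking $\Phi=s(\cdot)y$, we get $s(By)\le\gamma(y)\le\psi(y)$ for $s\in S$ and $y\in C$. So $By\le\psi(y)e$. Since $B\ne0$, we have $\psi(e)>0$. Dividing $B$ and $\psi$ by $\psi(e)$, we contradict c). ∎

**Theorem 1.** *Let $\dim Y_0=N<\infty$.*

a) *$N^{3/4}-1$ is admissible.*

b) *If $C$ has a polyhedral lift of size $k$, then $\sqrt k-1$ is admissible.*

c) *If $C$ has a semidefinite lift of size $n$, then $n-1$ is admissible.*

*Proof* Let $B=\sum_{i=1}^rs_i(\cdot)y_i$ and $\psi$ satisfy (2). The matrix $G_{il}=s_i(y_l)$ has nonnegative entries and rank at most $N$, and $\operatorname{tr}G=\operatorname{tr}B$. Put $a_l=\psi(y_l)$. From (2),
$$0\le(G^2)_{il}=s_i(By_l)\le a_l,\qquad\sum_la_l=\psi(Be)\le1.$$
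In particular $\operatorname{tr}G^2\le1$. By Lemma 1 we only have to estimate $\operatorname{tr}G$.

a) Let $b_l=a_l+\varepsilon/r$ with $\varepsilon>0$. The matrix with entries $b_i^{1/2}(G^2)_{il}\,b_l^{-1/2}$ is similar to $G^2$. Its entries lie in $[0,\sqrt{b_ib_l}\,]$, so the sum of their squares is at most $(1+\varepsilon)^2$. By Schur's inequality this sum dominates the sum of the squared moduli of its eigenvalues.

Letting $\varepsilon\to0$, we find $\sum|\lambda|^4\le1$, where $\lambda$ runs over the eigenvalues of $G$ with multiplicity. At most $N$ of them are nonzero. Hölder's inequality gives $\operatorname{tr}G\le N^{3/4}$.

For b) and c), write $C=\pi(L\cap\mathcal K)$, where $\mathcal K$ is the orthant or the semidefinite cone. A face of $\mathcal K$ is a cone of the same kind and of no greater size. Passing to the smallest face containing $L\cap\mathcal K$ and to its linear span, we may assume that $L$ contains an interior point of $\mathcal K$. By Krein's extension theorem, the positive functional $s_i\circ\pi$ on $L$ is given by some $P_i\in\mathcal K$. Choose $Q_l\in L\cap\mathcal K$ with $\pi Q_l=y_l$. Then $G_{il}=\langle P_i,Q_l\rangle$.

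b) Here $G=UV$ with entrywise nonnegative $U,V$, and $VU$ has order $k$. So
$$(\operatorname{tr}G)^2=(\operatorname{tr}VU)^2\le k\sum_\alpha\big((VU)_{\alpha\alpha}\big)^2\le k\operatorname{tr}\big((VU)^2\big)=k\operatorname{tr}G^2\le k .$$

c) Let $\Sigma=\sum_iP_i\otimes Q_i$, and let $F$ interchange the factors of $\mathbb C^n\otimes\mathbb C^n$. The Hermitian matrix $\Sigma^{1/2}F\Sigma^{1/2}$ has order $n^2$ and trace $\operatorname{tr}G$. Its square has trace $\sum_{i,l}G_{il}G_{li}\le1$. Hence $\operatorname{tr}G\le n$. ∎

**Theorem 2.** *If $2\le\dim Y_0=N<\infty$, there is $\varphi\in S$ such that $I+(N-2)\varphi(\cdot)e\in\mathcal E$.*

*Proof* The set $S-S$ is the unit ball of a norm on the space of functionals vanishing at $e$. The dual space is $Y_0/\mathbb Re$, with the norm $\max_Ss(y)-\min_Ss(y)$. By Auerbach's lemma there are $s_i,t_i\in S$ and $u_i\in Y_0$, $1\le i\le N-1$, such that $0\le u_i\le e$ and $(s_i-t_i)(u_l)=\delta_{il}$. Put
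$$\Phi y=\sum_i\big(s_i(y)u_i+t_i(y)(e-u_i)\big).$$
Then $\Phi\in\mathcal E$, $\Phi e=(N-1)e$, and $\Phi y=y+\chi(y)e$ for some linear functional $\chi$. The affine map $s\mapsto s\circ\Phi/(N-1)$ of $S$ into itself has a fixed point $\varphi$. For it, $\varphi+\chi=(N-1)\varphi$, so $\chi=(N-2)\varphi$. ∎

**Proposition 2.** a) *For the Hermitian matrices of order $n$, with the semidefinite cone and $e$ the unit matrix, $\kappa=(n-1)/2$.*

b) *For the Lorentz cone $\{(t,x)\in\mathbb R\times\mathbb R^{N-1}\mid t\ge|x|\}$, $N\ge2$, with $e=(1,0)$, we have $\kappa=(N-2)/N$.*

*Proof* a) Let $\Phi y=\frac12\big(y+\operatorname{Tr}(y)e\big)$, where $\operatorname{Tr}$ is the matrix trace. For the uniform probability measure on the unit sphere of $\mathbb C^n$,
$$\int(u^*yu)\,uu^*\,du=\frac{y+\operatorname{Tr}(y)e}{n(n+1)} .$$
Thus $\Phi\in\mathcal E$. Also $\Phi y-y=\frac12(\operatorname{Tr}(y)e-y)\ge0$ for $y\ge0$, and $\Phi e=\frac{n+1}2e$. On the other hand, $B=\Phi/n$ and $\psi=\operatorname{Tr}/n$ satisfy (2), and $\operatorname{tr}B=(n+1)/2$. Apply Lemma 1.

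b) With the coordinate vectors $\epsilon_i$ of $\mathbb R^{N-1}$, put
$$\Phi(t,x)=\frac1N\sum_{i,\pm}(t\pm x_i)(1,\pm\epsilon_i)=\frac2N\big((N-1)t,\,x\big).$$
Then $\Phi\in\mathcal E$ and $(\Phi-I)(t,x)=\frac{N-2}N(t,-x)$. The pair $B=\Phi/2$, $\psi(t,x)=t$ satisfies (2), and $\operatorname{tr}B=1+\frac{N-2}N$. Apply Lemma 1 again. ∎

In these examples $\kappa$ is at most of order $\sqrt{\dim Y_0}$. We now construct cones for which it is much larger.

**Lemma 2.** *Let $P\ge0$ be a function on a finite abelian group with $\mathbb EP=1$ and $P*P\le c$, where $c\ge2$. Let $Y_0$ be the span of the translates of $P$, and let $C$ be the convex cone generated by these translates and by $\{y\in Y_0\mid1\le y(x)\le2\ \forall x\}$. Then $C$ is a pointed polyhedral cone with interior point $e=1$, and $1+\kappa\ge P(0)/(2c)$.*

*Proof* The mean of the translates of $P$ is the constant $1$, so $e\in Y_0$. The cone $C$ is finitely generated, consists of nonnegative functions, and has $\frac32e$ in its interior. The point evaluations and $\psi=\mathbb E$ are states. Hence
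$$By=\frac1{2c}P*y=\frac1{2c}\,\mathbb E_x\,y(x)P(\cdot-x)$$
is elementary, with trace $P(0)/(2c)$.

For each generator $y$ of either kind, $0\le P*y\le c\,\psi(y)$ pointwise. So the values of $\psi(y)e-By$ lie between $\psi(y)/2$ and $\psi(y)$, and this function belongs to $C$. Thus (2) holds, and Lemma 1 applies. ∎

Let $q$ be an odd prime and $d\ge2$. For $0\le b<d$ put $I_b=\{b+1,\dots,b+d\}$. Let $w_b$ be the indicator of the set of $z\in\mathbb F_q^{2d}$ that vanish on $I_b$.

**Lemma 3.** *There is a function $p\ge0$ on $\mathbb F_q^{2d}$ with $\mathbb Ep=1$ such that*

1) *$p(0)\ge q^d/d^2$ and $(p*p)(0)\le4$;*

2) *$p\le2dq^d\sum_bw_b$;*

3) *$p$ is a sum of $d^2$ functions, each depending on at most $d+2$ coordinates.*

*Proof* Choose $\Theta\subset\mathbb F_q\setminus\{0\}$ containing exactly one of $t,-t$ for each $t\ne0$. Put
$$\sigma(z)=\sum_{b=0}^{d-1}w_b(z)1_\Theta(z_{b+d+1}),\qquad\nu(z)=\#\{i\le d\mid z_i\ne0\},\qquad p_0=w_0+(\nu-1)\sigma .$$
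If $b<b'<d$, then $b+d+1\in I_{b'}$. So at most one $b$ satisfies both $w_b(z)=1$ and $z_{b+d+1}\ne0$, and this $b$ is the same for $z$ and $-z$. Therefore $\sigma$ takes only the values $0,1$, and $\sigma(z)\sigma(-z)=0$.

If $\nu(z)\ge1$, then $p_0(z)=(\nu(z)-1)\sigma(z)\ge0$ and $p_0(z)p_0(-z)=0$.

If $\nu(z)=0$, then $p_0(z)=1-\sigma(z)\ge0$. If moreover $z\ne0$, its first nonzero coordinate has the index $b+d+1$ for some $b$, and $w_b(z)=1$. Then $\sigma(z)+\sigma(-z)=1$, so one of $p_0(z),p_0(-z)$ is $0$ and the other is $1$. Finally $p_0(0)=1$.

It follows that
$$p_0\le d\sum_bw_b,\qquad\tfrac12q^{-d}\le\mathbb Ep_0\le d^2q^{-d},\qquad(p_0*p_0)(0)=q^{-2d}.$$
So $p=p_0/\mathbb Ep_0$ satisfies 1) and 2). After $\nu$ and $\sigma$ are expanded as sums, each term of $p_0$ depends only on the coordinates in one of the $d^2$ sets $I_b\cup\{b+d+1,i\}$, where $0\le b<d$ and $1\le i\le d$. This gives 3). ∎

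**Theorem 3.** a) *There is an absolute constant $c_0>0$ with the following property. For every large $N$ there is a space $(Y_0,e)$ of dimension at most $N$, with a polyhedral cone, such that*
$$1+\kappa\ge c_0N^{2/3}(\ln N)^{-15}.$$

b) *For every $k$ there is a space whose cone has a polyhedral lift of size $3k$ and for which $1+\kappa\ge\sqrt k/4$.*

*Proof* a) Let $d\ge2$ be even, let $q>2d^2$ be prime, and put $n=q^{d/2}$ and $r=6d$. The function $p*p$ is small at $0$ but has high peaks elsewhere. We flatten them by averaging $n$ copies of $p$.

There are linear maps $A_1,\dots,A_n:\mathbb F_q^r\to\mathbb F_q^{2d}$ such that

(i) $(A_l,A_{l'})$ is onto $\mathbb F_q^{4d}$ whenever $l\ne l'$;

(ii) if $z\ne0$ and $J=I_b\cap I_{b'}$ has more than $d/2$ elements, then $A_lz$ vanishes on $J$ for at most $r$ indices $l$.

Indeed, choose the maps independently and uniformly at random. A random $4d\times r$ matrix has dependent rows with probability at most $q^{4d-r}$. So (i) fails with probability at most $n^2q^{-2d}=q^{-d}$. For $z\ne0$ the vectors $A_lz$ are independent and uniform, so (ii) fails with probability at most
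$$q^r\,d^2\,n^{r+1}q^{-(d/2+1)(r+1)}=d^2/q<\tfrac12 .$$
The two probabilities have sum less than $1$.

Put $P(z)=\frac1n\sum_lp(A_lz)$. Then $\mathbb EP=1$ and $P(0)\ge q^d/d^2$. By (i), the convolution of $p\circ A_l$ and $p\circ A_{l'}$ is the constant $1$ for $l\neq l'$. Hence
$$(P*P)(z)=\frac{n-1}n+\frac1{n^2}\sum_l(p*p)(A_lz).\tag{3}$$
At $z=0$ this is at most $5$, by 1) of Lemma 3.

Now let $z\ne0$. For $J=I_b\cap I_{b'}$, the function $w_b*w_{b'}$ equals $q^{|J|-2d}$ at the vectors vanishing on $J$ and is zero elsewhere. Consequently
$$q^{2d}\sum_l(w_b*w_{b'})(A_lz)\le\begin{cases}nq^{d/2}=n^2,&|J|\le d/2,\\ rq^d=6d\,n^2,&|J|>d/2,\end{cases}$$
where the second case uses (ii). By (3) and 2) of Lemma 3, $(P*P)(z)\le1+4d^2\cdot d^2\cdot6d$. Thus $P*P\le25d^5$ everywhere.

By 3) of Lemma 3, all translates of $P$ lie in a sum of $nd^2$ spaces of dimension at most $q^{d+2}$. Lemma 2 now gives a space with
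$$\dim Y_0\le d^2q^{3d/2+2},\qquad1+\kappa\ge\frac{q^d}{50d^7}.$$

Given a large $N$, take a prime $q$ with $2(\ln N)^2<q\le4(\ln N)^2$. Let $d$ be the largest even number with $d^2q^{3d/2+2}\le N$. Then $2\le d\le\ln N$, so $q>2d^2$. By maximality $(d+2)^2q^{3d/2+5}>N$. Hence $q^d$ is at least a constant multiple of $N^{2/3}(\ln N)^{-8}$, and a) follows.

b) On $\mathbb Z_k$ take $P=1-k^{-1/2}+k^{1/2}1_{\{0\}}$. Then $\mathbb EP=1$, $P(0)\ge\sqrt k$, and $P*P=1-k^{-1}+1_{\{0\}}\le2$. The cone of Lemma 2 consists of the functions $\sum_xa_xP(\cdot-x)+y$ with $a_x\ge0$ and $t\le y(x)\le2t$ for all $x$ and some $t$. These $3k$ inequalities give the lift. ∎

## § 4. General Convex Vector Programming

A perturbed convex problem can be described by a convex set $\mathcal A$ of pairs $(z,y)$, where $z$ is a perturbation and $y$ is an attainable value of the objective. We normalize it so that $0$ is a lower bound for the unperturbed problem.

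**Theorem 4.** *Let $Z$ be a topological vector space, $Z_0$ a subspace, and $\mathcal A\subset Z_0\times Y_0$ a convex set. Suppose that*

1) *$(0,y)\in\mathcal A$ implies $y\ge0$;*

2) *there are a circled convex $0$-neighborhood $W$ in $Z$ and a number $c>0$ such that for each $z\in W\cap Z_0$ some $(z,y)\in\mathcal A$ has $y\le ce$.*

*Then the following hold.*

a) *For each positive linear $R:\ell^\infty(S)\to Y_0$ there is a continuous linear $\Lambda:Z\to Y_0$ with $\Lambda z+Rjy\ge0$ on $\mathcal A$.*

b) *If $\rho$ is admissible, or if $\dim Z_0\le\rho<\infty$, there is a continuous linear $\Lambda:Z\to Y_0$ with $\Lambda z+y+\rho\,\xi(y)e\ge0$ on $\mathcal A$.*

*Proof* Let $\mathcal A'=\bigcup_{t>0}t\mathcal A$. For $s\in S$ and $z\in Z_0$ put $p_s(z)=\inf\{s(y)\mid(z,y)\in\mathcal A'\}$. By 2) the set is nonempty. By 1), $y+y'\ge0$ whenever $(z,y)$ and $(-z,y')$ lie in $\mathcal A'$. So $p_s$ is finite and sublinear. Moreover $p_s\le c\,p_W$ on $Z_0$, where $p_W$ is the continuous seminorm defined by $W$.

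By the scalar Hahn–Banach theorem, $p_s$ has a linear minorant on $Z_0$, and this extends to a linear functional $-\ell_s$ on $Z$ dominated by $c\,p_W$. Thus
$$|\ell_s|\le c\,p_W,\qquad\ell_s(z)+s(y)\ge0\quad\forall(z,y)\in\mathcal A.\tag{4}$$

a) The map $Lz=(\ell_s(z))_{s\in S}$ is continuous from $Z$ to $\ell^\infty(S)$, and $Lz+jy\ge0$ on $\mathcal A$. A positive $R$ is bounded, so $\Lambda=RL$ has the required properties.

b) For admissible $\rho$, combine a) with (1). Now let $\dim Z_0\le\rho$. If $\rho=0$, take $\Lambda=0$. Otherwise consider
$$Q=\{\ell\in Z_0^*\mid\ell(z)+\xi(y)\ge0\ \ \forall(z,y)\in\mathcal A\}.$$
By 2), its members satisfy $|\ell|\le c\,p_W$ on $Z_0$. So $Q$ is a compact convex set of dimension at most $\rho$. By (4) it contains every $\ell_s|_{Z_0}$.

Let $\ell_0$ be the centroid of $Q$. The Minkowski–Radon theorem [13] says that a $k$-dimensional compact convex set $Q'$ with centroid $0$ satisfies $-Q'\subset kQ'$. Hence $\big((1+\rho)\ell_0-\ell_s|_{Z_0}\big)/\rho\in Q$, that is,
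$$(1+\rho)\ell_0(z)-\ell_s(z)+\rho\,\xi(y)\ge0\quad\text{on }\mathcal A .$$
Adding (4), we get $(1+\rho)\ell_0(z)+s(y)+\rho\,\xi(y)\ge0$ for every $s\in S$. Extend $\ell_0$ to $Z$ with $|\ell_0|\le c\,p_W$, and take $\Lambda z=(1+\rho)\ell_0(z)e$. ∎

## § 5. Kuhn–Tucker's Theorem

Let $X$ be a vector space, $Y_1$ an ordered topological vector space, and $Y_2$ a locally convex space. Let $f:D(f)\subset X\to Y_0$ and $g:D(g)\subset X\to Y_1$ be convex, and let $h:X\to Y_2$ be affine. Put $D=D(f)\cap D(g)$ and consider
$$(\hat P)\qquad f(x)\to\min,\quad g(x)\le0,\quad h(x)=0,\quad x\in D .$$
Its feasible set is denoted by $K$. As in [1], $\hat x\in K$ is a solution if $f(\hat x)\le f(x)$ for all $x\in K$. We use the following condition.

$H$: There is $x_0\in D$ such that $h(x_0)=0$ and $-g(x_0)$ is an interior point of the cone of $Y_1$. There are $b_0\in Y_0$ and $b_1\in Y_1$ such that, for $D_b=\{x\in D\mid f(x)\le b_0,\ g(x)\le b_1\}$, the set $h(D_b)$ is a neighborhood of $0$ in the subspace $h(X)$.

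**Remark.** Besides the Slater point $x_0$, [1] assumes that $X$ is a topological vector space, that $h$ is open onto $h(X)$, that $f$ is continuous at an interior point of $D(f)$, and that $h(x_1)=0$ at some algebraic interior point $x_1$ of both domains. These assumptions imply $H$ in either of two cases.

- The map $g$ is also continuous at an interior point of $D(g)$. Then $f$ and $g$ are bounded above on open sets, hence by convexity near $x_1$, and $h$ is open.
- The space $h(X)$ is finite dimensional. Then a polytope in $D$ centered at $x_1$ is mapped onto a neighborhood of $0$, and $f,g$ are bounded above on it.

Some addition of this kind is needed in Theorems 7 and 8 of [1], even for $Y_0=Y_1=\mathbb R$. Let $\phi$ be a discontinuous linear functional on a normed space $E$. On $E\times\mathbb R$ take $f(x,t)=t$, $g(x,t)=\phi(x)-t$ and $h(x,t)=x$. The printed assumptions hold, but the only multipliers are $T=1$ and $M=-\phi$.

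**Theorem 5** (Kuhn–Tucker's Theorem). *Suppose that Condition $H$ holds and that $v\le f(x)$ for all $x\in K$. Let $\rho$ be admissible for $(Y_0,e)$, or let $\dim Y_1+\dim h(X)\le\rho<\infty$. Then there are a positive continuous linear map $T:Y_1\to Y_0$ and a continuous linear map $M:Y_2\to Y_0$ such that*
$$f(x)+Tg(x)+Mh(x)\ \ge\ v-\rho\,\xi\big(f(x)-v\big)\,e,\qquad\forall x\in D.\tag{5}$$
*If $v=f(\hat x)$ for a solution $\hat x$, then $Tg(\hat x)=0$. In particular one can take*

a) *$\rho=0$, if $Y_0$ is order complete;*

b) *$\rho=N^{3/4}-1$, if $\dim Y_0=N<\infty$;*

c) *$\rho=\sqrt k-1$ or $\rho=n-1$, if $C$ has a polyhedral lift of size $k$ or a semidefinite lift of size $n$, respectively;*

d) *$\rho=(n-1)/2$ and $\rho=(N-2)/N$, respectively, for the two spaces of Proposition 2;*

e) *$\rho=m$, if there are $m$ scalar constraints.*

*Moreover, if $2\le\dim Y_0=N<\infty$, there is $\varphi\in S$, depending only on $(Y_0,e)$, such that the same conclusions hold with $(N-2)\varphi$ in place of $\rho\,\xi$.*

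*Proof* Take $Z=Y_1\times Y_2$, $Z_0=Y_1\times h(X)$, and
$$\mathcal A=\big\{\big((y_1,h(x)),\,y\big)\ \big|\ x\in D,\ y_1\ge g(x),\ y\ge f(x)-v\big\}.$$
This set is convex and satisfies 1) of Theorem 4.

To verify 2), put $u=-g(x_0)$ and choose $\tau\in(0,1)$ with $-(1-\tau)u+\tau b_1\le-u/2$. Choose a circled convex $0$-neighborhood $W_2$ in $Y_2$ with $W_2\cap h(X)\subset h(D_b)$. Let $W=[-u/2,u/2]\times\tau W_2$. A point of $W\cap Z_0$ has the form $(y_1,\tau h(x))$ with $x\in D_b$. For $x'=(1-\tau)x_0+\tau x$ we have
$$h(x')=\tau h(x),\qquad g(x')\le-u/2\le y_1,\qquad f(x')-v\le(1-\tau)f(x_0)+\tau b_0-v .$$
The last bound does not depend on the point, and it is at most $ce$ for some $c>0$. So 2) holds.

Take $\Lambda$ from Theorem 4 b) and write $\Lambda(y_1,y_2)=Ty_1+My_2$. The points $\big((g(x),h(x)),f(x)-v\big)$ of $\mathcal A$ give (5).

If $y_1\ge0$, then $\big((ty_1,0),f(x_0)-v\big)\in\mathcal A$ for all $t>0$. Divide the corresponding inequality by $t$ and let $t\to\infty$. Since $C$ is closed, $Ty_1\ge0$.

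If $v=f(\hat x)$, then (5) at $\hat x$ gives $Tg(\hat x)\ge0$. The opposite inequality follows from $g(\hat x)\le0$.

The cases a)–d) follow from Proposition 1, Theorem 1 and the proof of Proposition 2. In case e), $\dim Y_1+\dim h(X)\le m$. For the last assertion, Theorem 2 and Lemma 1 give a positive $R$ with $Rj=I+(N-2)\varphi(\cdot)e$, and we use Theorem 4 a) in the same way. ∎

**Theorem 6.** a) *If the conclusion (5) holds for every problem with values in $Y_0$ that satisfies $H$ and has a solution $\hat x$, with $v=f(\hat x)$ and a fixed $\rho\ge0$, then $\rho$ is admissible. Hence the values in Theorem 5 d) are the least possible, and the lower bounds of Theorem 3 apply to $1+\rho$.*

b) *In the space of convergent sequences, with $e=(1,1,\dots)$, the value $\rho=m$ in Theorem 5 e) cannot be lowered, however the $m$ constraints are divided into inequalities and equalities.*

c) *For the Lorentz cone of Proposition 2, the coefficient $N-2$ in the last assertion of Theorem 5 cannot be lowered, whatever state $\varphi$ is chosen.*

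*Proof* a) Take $X=Y_0$, $Y_1=\ell^\infty(S)$, $f(x)=x$, $g=-j$ and $h=0$. Condition $H$ holds with $x_0=e$, and $0$ is a solution. Inequality (5) becomes
$$Tjx\le x+\rho\,\xi(x)e,\qquad\forall x\in Y_0 .$$
The choices $x=\pm e$ give $T1=(1+\rho)e$. For $y\ge0$ we have $\xi(-y)\le0$, so the choice $x=-y$ gives $Tjy\ge y$. Thus $R=T$ satisfies Definition 1.

b) Divide $\mathbb N$ into infinite sets $O_0,\dots,O_m$. For $z\in\mathbb R^m$ put $z_0=0$ and $\mu(z)=\max_{0\le i\le m}(-z_i)$. On $X=\mathbb R^m\times Y_0$ let $f(z,y)=y$, with
$$D(f)=\{(z,y)\mid y_k\ge-z_i\ \text{ for }k\in O_i,\ 0\le i\le m\}.$$
For each $i=1,\dots,m$ impose either $z_i\le0$ or $z_i=0$. Then $(0,0)$ is a solution. The points $(z,e)$ with $\max|z_i|\le1$ show that $H$ holds.

Suppose (5) holds with $v=0$. Write $Tg+Mh=\Lambda z$ and $\ell(z)=\lim_k(\Lambda z)_k$. Given $z$ and $k\in O_i$, let $y$ have $k$-th coordinate $-z_i$ and all other coordinates $\mu(z)$. Then $(z,y)\in D(f)$ and $\xi(y)=\mu(z)$. Take the $k$-th coordinate of (5) and let $k\to\infty$ in $O_i$. We obtain
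$$-z_i+\ell(z)+\rho\,\mu(z)\ge0,\qquad0\le i\le m .$$
For the $i$-th coordinate vector $\epsilon_i$ this gives $\ell(\epsilon_i)\ge1$. For $z=-\sum\epsilon_i$ and $i=0$ it gives $\rho\ge\sum\ell(\epsilon_i)\ge m$.

c) For the problem used in a), the inequality with $\rho\varphi$ in place of $\rho\,\xi$ is linear in $x$. So it forces $Tj=I+\rho\varphi(\cdot)e$, and this operator is elementary by Lemma 1. The map $A(t,x)=(t,-x)$ is positive. Therefore $0\le\operatorname{tr}(A\,Tj)=2-N+\rho$. ∎

Theorem 5 a) contains Theorems 7 and 8 of [1], corrected as in the Remark. For $\rho=0$, inequality (5) with $v=f(\hat x)$ is also sufficient for a feasible $\hat x$ to be a solution. For $\rho>0$ it is a necessary condition, and what it certifies is
$$\xi\big(f(\hat x)-f(x)\big)\le\rho\,\xi\big(f(x)-f(\hat x)\big),\qquad\forall x\in K .$$
That is, the largest gain in any criterion $s\in S$ is at most $\rho$ times the largest loss.

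Some restriction on the space or on the number of constraints is unavoidable, since by Theorem 6 b) the space of convergent sequences has no admissible number. In finite dimensions, the worst growth of $\kappa$ has an exponent between $2/3$ and $3/4$, and its exact value remains open.
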